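# The Gaussian Deviance in Non-Gaussian Graphical Models for Marginal Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The independences encoded by a bi-directed graph force zeros in the covariance matrix whether or not the variables are Gaussian. We ask when the Gaussian likelihood ratio test of these zeros remains valid if only the independences and a finite, non-singular covariance matrix are assumed. For a fixed graph and i.i.d. data, the limit law of the deviance is always the usual chi-square iff the graph is Markov equivalent to a DAG. It always has the usual mean iff the graph is chordal. For every other graph and every critical value, the asymptotic level can be arbitrarily close to one. This cannot happen if the dependence is generated by independent hidden variables, however non-linearly. In that case we determine the worst inflation of the deviance exactly for every graph, and it never exceeds the clique number.

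## 1 INTRODUCTION

A bi-directed graph states that sets of variables not joined by an edge are marginally independent. Such statements make sense for any distribution, and they arise whenever observed variables are related only through hidden common causes. The usual analysis fits the Gaussian *covariance graph* model (Cox and Wermuth 1993, Kauermann 1996), for instance by the regression algorithm of Drton and Richardson (2003). The deviance is then referred to $\chi^2_d$, where $d$ is the number of missing edges.

Drton and Richardson introduce the Markov property and its hidden variable interpretation for general distributions, and then assume normality. We ask what that last step costs. For undirected graphs, non-normality may destroy the hypothesis being tested, since conditional independence need not imply zero partial correlation. For bi-directed graphs the zeros survive, and only the calibration of the test is in doubt.

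This article shows how the graph decides the matter. We fix the graph, take i.i.d. observations from a Markov distribution with finite, non-singular covariance matrix, and let $L$ be the limit in distribution of the deviance.

1. $L\sim\chi^2_d$ for all such distributions iff the graph has no induced path or cycle on four vertices.
2. $\mathrm E L=d$ for all such distributions iff the graph is chordal. For any other graph, no critical value keeps the asymptotic level away from one.
3. If the distribution is generated by independent hidden variables, then $L$ is stochastically at most $\beta\chi^2_d$. The best constant $\beta$ is a combinatorial invariant of the graph and is at most the clique number.
4. For chordal graphs with $p$ vertices and bounded clique number, $L$ is within $O(p^{-1/2})$ of $\chi^2_d$ in total variation, uniformly over the distributions.

We are not aware of earlier results that link the robustness of the deviance to the structure of the graph in this way. The third result rests on a sharp fourth-moment inequality for hidden variable models, which other Markov distributions violate by an arbitrary factor on every non-chordal graph.

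Section 2 defines the models. Section 3 derives the limit law and reviews existing robustness theory. Section 4 proves the first three results, Section 5 treats large graphs, and Section 6 lists open problems. Each result is stated after the argument that proves it.

## 2 MODELS FOR MARGINAL INDEPENDENCE

Let $G$ be a bi-directed graph with vertex set $V$ and $p=|V|$. Let $F$ be the set of *non-edges*, that is, unordered pairs $ij$ of distinct non-adjacent vertices. We assume $d=|F|\ge1$. The clique number $\omega=\omega(G)$ is the largest size of a complete set.

### 2.1 MARKOV DISTRIBUTIONS

Disjoint sets $A,B\subseteq V$ are *separated* if no edge joins them. A random vector $X=(X_i\mid i\in V)$ is *Markov* for $G$ if

$$X_A\perp\!\!\!\perp X_B\quad\text{whenever $A$ and $B$ are separated.}\tag{1}$$

This is equivalent to the global Markov property defined by m-separation (Richardson 2003). Let $\mathbf M(G)$ be the set of Markov distributions with mean zero and finite, positive definite covariance matrix $\Sigma=(\sigma_{ij})$. Then $\Sigma$ lies in the cone $\mathbf P(G)$ of positive definite matrices that vanish on $F$.

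### 2.2 HIDDEN VARIABLE MODELS

Let $\mathbf H(G)\subseteq\mathbf M(G)$ consist of the distributions that have a representation

$$X_i=f_i(\xi_u\mid u\in U_i),\qquad U_i\cap U_j=\emptyset\ \text{ for all } ij\in F.\tag{2}$$

Here $(\xi_u\mid u\in U)$ is a finite family of independent random elements, $U_i\subseteq U$, and the $f_i$ are arbitrary measurable functions.

This covers the DAG models with childless observed variables in Drton and Richardson (2003, §2.2). To see this, write each variable of the DAG as a function of its parents and an independent error $\xi_u$, and let $U_i$ be the set of ancestors of $i$, including $i$.

### 2.3 TWO CLASSES OF GRAPHS

Call two non-edges *linked* if they are disjoint and their four ends induce a connected subgraph. That subgraph is a path or a cycle, and it contains no other linked pair. The two non-edges, taken in either order, can be labelled $ik$ and $jl$ so that

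$$i\leftrightarrow j\leftrightarrow k\leftrightarrow l.\tag{3}$$

The graph $G$ is Markov equivalent to a DAG on $V$ iff it has no induced path or cycle on four vertices (Pearl and Wermuth 1994; Drton and Richardson 2003, Proposition 2). Equivalently, it has no linked pair.

The graph is *chordal* if it has no induced cycle of length at least four. This holds iff the vertices can be numbered $1,\dots,p$ so that every set

$$C_v=\{j>v\mid j\leftrightarrow v\}\tag{4}$$

is complete (Fulkerson and Gross 1965).

## 3 THE GAUSSIAN DEVIANCE

We identify $r\in\mathbb R^F$ with the symmetric matrix $R$ that has $R_{ij}=r_{ij}$ for $ij\in F$ and zeros elsewhere. Put

$$Q_r=\sum_{ij\in F}r_{ij}X_iX_j=\tfrac12X'RX .$$

For a centered, square integrable Markov vector, define the $F\times F$ matrices

$$\Gamma_{ij,kl}=\mathrm E[X_iX_jX_kX_l],\qquad \Omega_{ij,kl}=\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk},\qquad \Delta=\Gamma-\Omega .$$

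No fourth moments need be assumed, because $\mathrm E[X_i^2X_j^2]=\sigma_{ii}\sigma_{jj}$ for $ij\in F$. The variance of $Q_r$ is $r'\Gamma r$. For a Gaussian vector with the same covariance matrix it would be

$$r'\Omega r=\tfrac12\operatorname{tr}(R\Sigma R\Sigma).\tag{5}$$

If $\Sigma$ is positive definite, so is $\Omega=\Omega(\Sigma)$. The eigenvalues $w_1\ge\dots\ge w_d\ge0$ of $\Omega^{-1}\Gamma$ are then called the *weights*. In particular,

$$w_1=\max_{r\neq0}\frac{r'\Gamma r}{r'\Omega r}.$$

### 3.1 THE LIMIT LAW

Take $n$ i.i.d. observations $X^{(1)},\dots,X^{(n)}$ from a distribution in $\mathbf M(G)$, and let $S=n^{-1}\sum_m X^{(m)}X^{(m)\prime}$. Almost surely $S\to\Sigma$. For large $n$, therefore, $S$ is positive definite and the Gaussian likelihood attains its maximum over $\mathbf P(G)$.

Let $\hat\Sigma\in\mathbf P(G)$ be any measurably chosen solution of the likelihood equations. These say that

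$$\hat R=\hat\Sigma^{-1}(S-\hat\Sigma)\hat\Sigma^{-1}$$

vanishes outside $F$. We do not require a global maximum, so any accumulation point of the algorithm of Drton and Richardson will do. The deviance is

$$D_n=n\{\operatorname{tr}(\hat\Sigma^{-1}S)-\log|\hat\Sigma^{-1}S|-p\}.$$

Put $H=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ and $\Psi=\Sigma^{-1/2}S\Sigma^{-1/2}-I$. Since $\Sigma-\hat\Sigma$ vanishes on $F$,

$$0=\operatorname{tr}\{\hat R(\Sigma-\hat\Sigma)\}=\|H-I\|^2+\operatorname{tr}\{H\Psi(H-I)\},$$

where $\|\cdot\|$ is the Frobenius norm. Hence $\|H-I\|\le\|\Psi\|(1+\|H-I\|)$, and $\hat\Sigma\to\Sigma$ almost surely.

Let $s=(S_{ij}\mid ij\in F)$. By the central limit theorem, $\sqrt n\,s$ converges to $\mathcal N(0,\Gamma)$. Restricting $S-\hat\Sigma=\hat\Sigma\hat R\hat\Sigma$ to $F$ gives $s=\Omega(\hat\Sigma)\hat r$, so $\hat r=O_P(n^{-1/2})$. Expanding the log-determinant of $\hat\Sigma^{-1}S=I+\hat R\hat\Sigma$ and using (5), we find

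$$D_n=\tfrac n2\operatorname{tr}\{(\hat R\hat\Sigma)^2\}+o_P(1)=n\,s'\Omega^{-1}s+o_P(1).$$

**Proposition 1** *For every distribution in $\mathbf M(G)$, the deviance converges in distribution to $L=\sum_{a=1}^dw_aZ_a^2$, where the $Z_a$ are independent standard normal variables.*

Since $\Gamma\ne0$, the law of $L$ is continuous. The test that rejects when $D_n>c$ thus has asymptotic level $\Pr(L>c)$.

### 3.2 WHICH MOMENTS MATTER

Consider two non-edges $ij$ and $kl$ that are not linked. There are three cases.

- They share a vertex, say $i=k$. Then $X_i\perp\!\!\!\perp(X_j,X_l)$, and $\Gamma_{ij,kl}=\sigma_{ii}\sigma_{jl}=\Omega_{ij,kl}$.
- They are disjoint, and one of the four vertices is adjacent to none of the other three. Then both entries are zero.
- They are disjoint, and the four vertices induce two disjoint edges, say $i\leftrightarrow k$ and $j\leftrightarrow l$. Then both entries equal $\sigma_{ik}\sigma_{jl}$.

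Next let $X$ and $\tilde X$ be independent centered Markov vectors with covariance matrices $\Sigma$ and $\tilde\Sigma$. Their sum is Markov, and

$$Q_r(X+\tilde X)=Q_r(X)+Q_r(\tilde X)+X'R\tilde X .$$

The three terms are uncorrelated. The last has variance $\operatorname{tr}(R\Sigma R\tilde\Sigma)$, as it does in the Gaussian case. Neither argument requires a non-singular covariance matrix.

**Lemma 2** *For centered, square integrable Markov vectors, (i) $\Delta_{e,f}=0$ unless the non-edges $e$ and $f$ are linked, and (ii) $\Delta$ is additive over independent sums.*

### 3.3 EXISTING ROBUSTNESS RESULTS

Weighted chi-square limits such as Proposition 1 are classical in covariance structure analysis (Shapiro 1983). The correction of Satorra and Bentler (1994) divides the deviance by an estimate of $\mathrm EL/d$. For covariance graphs, Chaudhuri, Drton and Richardson (2007) handle non-normality by changing to empirical likelihood.

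Closest to our question is the theory of asymptotic robustness. Browne and Shapiro (1988) and Amemiya and Anderson (1990) show that the uncorrected test is valid in large classes of *linear* models with independent latent components, the latter assuming only second moments. Yuan and Bentler (1999) treat further families of distributions.

In our setting the linear case is contained in Lemma 2(ii). A vector supported on a complete set has $\Delta=0$, and hence so does any independent sum of such vectors, whatever the graph. However, linearity is no part of what the graph asserts. This theory does not say what follows from (1) or (2) alone.

## 4 ROBUSTNESS AND THE GRAPH

### 4.1 THE IDEA

A product of two independent centered variables has a variance determined by second moments, so it agrees with the Gaussian value. We therefore split $Q_r$ into pieces built from such products, in such a way that the variances of the pieces add up to $r'\Omega r$. The deviance can then be distorted only by correlations between different pieces.

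For hidden variable models, the pieces come from an analysis of variance in the hidden variables. For chordal graphs, they come from regressions among the observed variables. On a chordless cycle, $Q_r$ can collapse to a product of two strongly dependent variables.

### 4.2 AN EXAMPLE

Take the running example $1\leftrightarrow3\leftrightarrow4\leftrightarrow2$ of Drton and Richardson, with unit variances. Let $\varepsilon$ be the standardized residual of $X_3$ on $X_1$, and $\tilde\varepsilon$ that of $X_4$ on $X_2$. These are population versions of pseudo-variables in their algorithm.

The products $X_1X_2$, $X_1\tilde\varepsilon$ and $\varepsilon X_2$ span the forms $Q_r$, and they are orthonormal in the Gaussian case. Under (1), each still has variance one and the first is uncorrelated with the others. The weights are therefore

$$1+|\rho|,\quad 1,\quad 1-|\rho|,\qquad\text{where }\rho=\mathrm E[X_1\varepsilon\tilde\varepsilon X_2]\in[-1,1].$$

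So $\mathrm EL=3$ and $w_1\le2$.

Now let $u_{13},u_{34},u_{24}$ be independent fair signs, and put

$$X_1=u_{13},\quad X_3=u_{13}u_{34},\quad X_4=u_{34}u_{24},\quad X_2=u_{24}.$$

Then $\rho=1$ and $L=2Z_1^2+Z_2^2$. Numerical integration gives an asymptotic level of about 7.7% for the nominal 5% test. Rescaling by $\mathrm EL/d$ does nothing to correct it.

### 4.3 HIDDEN VARIABLES

Let $M$ be a set of pairwise disjoint non-edges. A *transversal* of $M$ is a complete set consisting of exactly one end of each member of $M$. Call $M$ *resolved* if every end lies in some transversal and no two ends lie in exactly the same transversals. Define

$$\beta(G)=\max\{|M| : M\text{ is resolved}\}.$$

A single non-edge is resolved, and a transversal has $|M|$ vertices. Thus $1\le\beta(G)\le\min(\omega,p/2)$.

#### 4.3.1 The Upper Bound

Suppose (2) holds. The Hoeffding decomposition (Hoeffding 1948, Efron and Stein 1981) writes

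$$X=\sum_{\emptyset\ne J\subseteq U}X^J .$$

Here $X^J$ is a square integrable function of $(\xi_u\mid u\in J)$ whose integral over any one of these arguments is zero, and $X_i^J=0$ unless $J\subseteq U_i$. Functions of this kind that belong to different sets $J$ are uncorrelated. Hence $\Sigma=\sum_J\Sigma^J$, where $\Sigma^J$ is the covariance matrix of $X^J$.

Fix $r$ and put $Q_{JK}=(X^J)'RX^K$. Both $Q_{JK}$ and $\operatorname{tr}(R\Sigma^KR\Sigma^J)$ vanish term by term unless

$$J\subseteq U_i\ \text{ and }\ K\subseteq U_j\quad\text{for some }ij\in F.\tag{6}$$

If (6) holds, then $J$ and $K$ are disjoint. So $X^J$ and $X^K$ are independent, and $\mathrm EQ_{JK}^2=\operatorname{tr}(R\Sigma^KR\Sigma^J)$. Summing over the unordered pairs that satisfy (6), and using (5),

$$Q_r=\sum_{\{J,K\}}Q_{JK},\qquad r'\Omega r=\sum_{\{J,K\}}\mathrm EQ_{JK}^2.\tag{7}$$

The variable $Q_{JK}$ is a function of $(\xi_u\mid u\in J\cup K)$ and integrates to zero in each of these arguments. Terms in (7) with different unions are therefore uncorrelated.

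It remains to count the pairs with a given union $T$. Suppose there are $m$ of them, and for each choose a non-edge $ij$ as in (6). Since $U_i\cap U_j=\emptyset$, we have $U_i\cap T=J$ and $U_j\cap T=K$. Different partitions of $T$ into two parts have no part in common. So the $2m$ chosen ends $i$ have distinct, non-empty sets $U_i\cap T$, and in particular they are distinct vertices.

For $u\in T$, the chosen ends $i$ with $u\in U_i$ include exactly one end of each chosen non-edge, and by (2) they form a complete set. These transversals cover all the ends and distinguish any two of them. Hence the chosen non-edges form a resolved set, and $m\le\beta(G)$. By the Cauchy–Schwarz inequality and (7),

$$\mathrm EQ_r^2=\sum_T\mathrm E\Big(\sum_{\{J,K\}:\,J\cup K=T}Q_{JK}\Big)^2\le\beta(G)\,r'\Omega r .$$

#### 4.3.2 Attaining the Bound

Let $M$ be resolved. Take an independent fair sign $\xi_C$ for each transversal $C$, and for each end $i$ put

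$$X_i=\prod_{C\ni i}\xi_C.\tag{8}$$

Let the remaining coordinates be further independent fair signs. The coordinates are products over distinct non-empty sets of signs, so they are centered and $\Sigma=I$. Transversals are complete, so the distribution lies in $\mathbf H(G)$.

For every $ij\in M$, the product $X_iX_j$ equals the same variable $\prod_C\xi_C$. If $r$ is the indicator of $M$, then $r'\Gamma r=|M|^2$ and $r'\Omega r=|M|$. We have proved the following.

**Theorem 3** *For every distribution in $\mathbf H(G)$ and every symmetric $R$ that vanishes outside $F$,*

$$\mathrm E(X'RX)^2\le2\,\beta(G)\operatorname{tr}(R\Sigma R\Sigma).\tag{9}$$

*The constant is attained for every $G$. Equivalently, the maximum of $w_1$ over $\mathbf H(G)$ is $\beta(G)\le\omega(G)$.*

Referring $D_n/\beta(G)$ to $\chi^2_d$ is thus asymptotically conservative on $\mathbf H(G)$ at every level. No smaller divisor $b>0$ works at every level. Indeed, for a distribution with $w_1=\beta(G)$ and all large $x$,

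$$\Pr(L>bx)\ge\Pr\{\beta(G)Z_1^2>bx\}>\Pr(\chi^2_d>x),\tag{10}$$

because the last two probabilities have logarithms asymptotic to $-bx/\{2\beta(G)\}$ and $-x/2$.

The clique number is attained by the moving average graph, in which $i\leftrightarrow j$ iff $0<|i-j|\le q$, provided $p\ge2q+2$. The non-edges $\{i,i+q+1\}$, $1\le i\le q+1$, are resolved by the transversals $\{a,\dots,a+q\}$, $1\le a\le q+2$. So $\beta=\omega=q+1$.

#### 4.3.3 Exact Validity

A linked pair (3) is resolved by the transversals $\{i,j\}$, $\{j,k\}$ and $\{k,l\}$. Then $\beta(G)\ge2$, and (10) with $b=1$ shows that $L$ need not be $\chi^2_d$. If there is no linked pair, Lemma 2(i) gives $\Gamma=\Omega$.

**Corollary 4** *The following are equivalent: (i) $L\sim\chi^2_d$ throughout $\mathbf M(G)$; (ii) $L\sim\chi^2_d$ throughout $\mathbf H(G)$; (iii) $G$ is Markov equivalent to a DAG on $V$.*

### 4.4 CHORDAL GRAPHS

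Let $G$ be chordal and numbered as in (4), and take any distribution in $\mathbf M(G)$. We use the successive regressions behind the Cholesky factorization of $\Sigma$, which is known to preserve zeros on chordal graphs (Paulsen, Power and Smith 1989).

Let $A_v$ be the connected component of $v$ in the subgraph induced by $\{1,\dots,v\}$, and put $B_v=V\setminus(A_v\cup C_v)$. We claim that $A_v$ and $B_v$ are separated.

Suppose $j\notin A_v$ has a neighbor in $A_v$. Then $j>v$, and some path from $v$ to $j$ has all its interior vertices smaller than $v$. Take a shortest such path. If it had interior vertices, the smallest would have two later neighbors on the path. These would be adjacent, giving a shorter path. Hence $j\in C_v$, which proves the claim.

Let $\varepsilon_v$ be the residual in the linear regression of $X_v$ on $X_1,\dots,X_{v-1}$. For each non-edge $vj$ with $j>v$, let $\zeta_{vj}$ be the residual of $X_j$ on $X_1,\dots,X_v$. All variables in these regressions are indexed by $A_v\cup B_v$, and $X_{A_v}\perp\!\!\!\perp X_{B_v}$. So $\varepsilon_v$ is a linear form in $X_{A_v}$, and each $\zeta_{vj}$ is a linear form in $X_{B_v}$.

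Let $\mathcal W_v\subseteq\mathbb R^F$ be the space of coefficient vectors of the polynomials $\varepsilon_v\zeta$, with $\zeta$ in the span of the $\zeta_{vj}$. These spaces have three properties.

(a) If $r\in\mathcal W_v$ and $r_{ik}\neq0$, then one of $i,k$ lies in $A_v$ and the other in $B_v$.

(b) The forms $\Gamma$ and $\Omega$ agree on $\mathcal W_v$, because $\varepsilon_v\perp\!\!\!\perp\zeta$.

(c) $\mathbb R^F$ is the $\Omega$-orthogonal direct sum of the $\mathcal W_v$.

For (c), let $v<\tilde v$. The Gaussian covariance of $\varepsilon_v\zeta$ and $\varepsilon_{\tilde v}\tilde\zeta$ is

$$\operatorname{cov}(\varepsilon_v,\varepsilon_{\tilde v})\operatorname{cov}(\zeta,\tilde\zeta)+\operatorname{cov}(\varepsilon_v,\tilde\zeta)\operatorname{cov}(\zeta,\varepsilon_{\tilde v}).$$

This is zero, since $\varepsilon_{\tilde v}$ and $\tilde\zeta$ are uncorrelated with $X_1,\dots,X_v$. Moreover, $\dim\mathcal W_v$ is the number of non-edges $vj$ with $j>v$, and these numbers add up to $d$.

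Choose an $\Omega$-orthonormal basis of each $\mathcal W_v$. In the combined basis, $\Gamma$ has unit diagonal by (b). Therefore

$$\mathrm EL=\operatorname{tr}(\Omega^{-1}\Gamma)=d.\tag{11}$$

### 4.5 CHORDLESS CYCLES

Now let $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow m\leftrightarrow1$ be an induced cycle of $G$, with $m\ge4$.

#### 4.5.1 Unbounded Weights

Let $\eta,\xi_3,\dots,\xi_{m-1}$ be independent standard normal variables, and set $\xi_2=\xi_m=0$. Put $Y=(m-3)^{-1/2}\sum_j\xi_j$. For $t>0$ define

$$X_1=\eta,\qquad X_2=\begin{cases}\ \ \eta,&|Y|\le t,\\-\eta,&|Y|>t,\end{cases}\qquad X_j=\xi_j-\xi_{j-1}\quad(3\le j\le m).\tag{12}$$

Set the coordinates outside the cycle to zero. Each of $X_1$ and $X_2$, taken alone, is standard normal and independent of the vector $\xi$. Also, $Y$ is uncorrelated with $X_j$ for $4\le j\le m-1$.

To verify (1), it suffices to take separated subsets $A$ and $B$ of the cycle.

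- If $A\cup B$ does not contain both 1 and 2, then $X_A$ and $X_B$ are jointly Gaussian and uncorrelated.
- Otherwise 1 and 2 lie in the same set, say $A$, and $B\subseteq\{4,\dots,m-1\}$. Then $X_A$ is a function of $(\eta,Y,X_{A\setminus\{1,2\}})$. This vector and $X_B$ are jointly Gaussian and uncorrelated.

In both cases $X_A\perp\!\!\!\perp X_B$.

The variable $Y$ is a linear combination of $X_3,\dots,X_{m-1}$, and none of the vertices $3,\dots,m-1$ is adjacent to 1. It is also a linear combination of $X_4,\dots,X_m$, and none of $4,\dots,m$ is adjacent to 2. So there is an $r\in\mathbb R^F$ with

$$Q_r=X_1Y-X_2Y=2\eta Y\,\mathbf 1\{|Y|>t\}.$$

The two expressions for $Y$ also agree for a Gaussian vector with the same covariance matrix. Since $X_1-X_2$ and $Y$ are uncorrelated,

$$r'\Omega r=\operatorname{var}(X_1-X_2)\operatorname{var}(Y)=4\Pr(|Y|>t).$$

On the other hand,

$$r'\Gamma r=4\,\mathrm E\big[Y^2\mathbf 1\{|Y|>t\}\big]>t^2\,r'\Omega r.\tag{13}$$

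Add to $X$ an independent $\mathcal N(0,\delta I)$ vector, with $\delta>0$. The resulting distribution lies in $\mathbf M(G)$, and it has a smooth positive density and normal univariate margins. The matrix $\Delta$ is unchanged by Lemma 2(ii), and $\Omega$ is continuous in $\delta$. For small $\delta$, (13) therefore gives $w_1>t^2$. For any $c>0$,

$$\Pr(L>c)\ge\Pr(t^2Z_1^2>c)\longrightarrow1\quad\text{as }t\to\infty.\tag{14}$$

#### 4.5.2 A Wrong Mean Under Hidden Variables

By Lemma 2(i),

$$\mathrm EL-d=2\sum_{\{e,f\}\text{ linked}}(\Omega^{-1})_{e,f}\,\Delta_{e,f}.\tag{15}$$

For $t^2>d$, the distribution just constructed makes the left side positive. So for some linked pair $\{e,f\}$, the rational function $\Sigma\mapsto(\Omega(\Sigma)^{-1})_{e,f}$ is not identically zero on $\mathbf P(G)$. It is then non-zero at some $\Sigma\in\mathbf P(G)$ so close to $2I$ that $\Sigma-I$ is diagonally dominant with positive diagonal.

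A $\mathcal N(0,\Sigma-I)$ vector is then a sum of independent vectors, each supported on an edge or a vertex. Add to it an independent copy of the sign vector (8) for $M=\{e,f\}$. The sum has a distribution in $\mathbf H(G)$ with covariance matrix $\Sigma$.

By Lemma 2(ii), its matrix $\Delta$ is that of the sign vector, for which $\Delta_{e,f}=1$. Every other linked pair involves a sign that is independent of all other coordinates, and so contributes zero. Negating one of the four coordinates of the sign vector changes $\Delta_{e,f}$ to $-1$. By (15), one of these two choices gives

$$\mathrm EL>d.\tag{16}$$

### 4.6 THE DICHOTOMY

Combining (11), Markov's inequality, (14) and (16) gives our main result.

**Theorem 5** *(i) If $G$ is chordal, then every distribution in $\mathbf M(G)$ has $\mathrm EL=d$, and hence $\Pr(L>c)\le d/c$ for all $c>0$.*

*(ii) If $G$ is not chordal, then*

$$\sup_{\mathbf M(G)}\Pr(L>c)=1\quad\text{for all }c>0,$$

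*and some distribution in $\mathbf H(G)$ has $\mathrm EL>d$.*

The extreme behavior in (ii) requires nearly collinear variables. With unit variances, $\Gamma$ has unit diagonal, and (5) gives $w_1\le d/\lambda_{\min}(\Sigma)^2$. Theorem 3 and Theorem 5(i) hold however ill-conditioned $\Sigma$ is.

### 4.7 REMARK ON HIDDEN VARIABLE CONSTRAINTS

Hidden variable models are known to obey restrictions beyond independence, of which Bell inequalities are the best known (see Fritz 2012). Kela et al. (2020) show that the covariance matrix must split into positive semidefinite terms, one for each source; see also Beigi and Renou (2022). Section 4.3.1 starts from a splitting of this kind. Variance bounds for quadratic forms in weakly dependent variables are given by Yaskov (2015), with constants that depend on fourth-moment conditions. The constant in (9) depends only on the graph.

Inequality (9) detects more than covariance tests can. For $t^2\ge\beta(G)$ it excludes the distribution of Section 4.5.1 from $\mathbf H(G)$. Yet replacing $(X_1,X_2)$ in (12) by an independent copy of this pair gives a hidden variable model with the same bivariate margins. No criterion based on bivariate margins can tell the two apart.

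## 5 LARGE GRAPHS

For large chordal graphs with small cliques, the correct mean turns out to be almost enough. We keep the notation of Section 4.4 and put

$$q=\omega-1,\qquad C_v^+=C_v\cup\bigcup_{j\in C_v}C_j .$$

Then $|C_v|\le q$ and $|C_v^+\setminus C_v|\le q^2$.

### 5.1 THE SPREAD OF THE WEIGHTS

Take a linked pair (3), and reverse the path if necessary so that $j<k$. Then $k\in C_j$. Since $C_j$ is complete and $ik\in F$, we have $i\notin C_j$, and so $j\in C_i$. Every linked pair thus contains a non-edge $ik$ with $k\in C_i^+\setminus C_i$, and there are at most $pq^2$ such non-edges.

By Lemma 2(i), $r'\Delta r=0$ whenever $r$ vanishes on these non-edges. Hence at most $pq^2$ weights are less than one. Their deviations from one total at most $pq^2$, and by (11) so do the deviations of the weights greater than one. It follows that

$$\sum_a(w_a-1)^2\le pq^2+(w_1-1)\,pq^2=w_1\,pq^2.\tag{17}$$

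### 5.2 THE LARGEST WEIGHT

On $\mathbf H(G)$, Theorem 3 gives $w_1\le\omega$. We now bound $w_1$ on all of $\mathbf M(G)$, independently of $p$.

Color the vertices in the order $p,\dots,1$ with $q^2+q+1$ colors, giving each $v$ a color not used on $C_v^+$. Adjacent vertices receive different colors. The *type* of $v$ is the set of colors on $C_v$. There are at most $(q^2+q+2)^q\le\omega^{2q}$ types.

Suppose that $r\in\mathcal W_v$, $\tilde r\in\mathcal W_{\tilde v}$ and $r'\Delta\tilde r\ne0$. Then there is a path (3) with $r_{ik}\ne0$ and $\tilde r_{jl}\neq0$. By property (a), $k\notin C_v$, and the common neighbor $j$ of $i$ and $k$ lies in $C_v$. Likewise $j\notin C_{\tilde v}$ and $k\in C_{\tilde v}$.

By symmetry we may assume $j<k$. Let $x\in C_v$. If $x\le j$, then $k\in C_x^+$. If $x>j$, then $x$ and $k$ are distinct members of $C_j$, and hence adjacent. In either case $x$ and $k$ have different colors. So the color of $k$ occurs on $C_{\tilde v}$ but not on $C_v$, and $v$ and $\tilde v$ have different types.

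Consequently $\Gamma$ and $\Omega$ agree on the sum of all $\mathcal W_v$ of any one type. Split an arbitrary $r$ by type, and apply the Cauchy–Schwarz inequality and property (c). This gives

$$w_1\le\omega^{2\omega-2}.\tag{18}$$

### 5.3 DISTANCE TO THE CHI-SQUARE LAW

Assume $p\ge4\omega$. The graph has at most $pq$ edges, so $d\ge p(p-1-2q)/2\ge p^2/4$.

Write $L=\Theta\sum_aZ_a^2$. Here $\Theta=\sum_aw_a\theta_a^2$, where $\theta$ is uniform on the unit sphere and independent of $\sum_aZ_a^2$. We have $\mathrm E\theta_a^4=3/\{d(d+2)\}$ and $\mathrm E\theta_a^2\theta_b^2=1/\{d(d+2)\}$ for $a\ne b$. Together with (11), this yields

$$\mathrm E(\Theta-1)^2=\frac{2\sum_a(w_a-1)^2}{d(d+2)}.$$

For $c>0$, the Hellinger affinity of $c\chi_d^2$ and $\chi^2_d$ is $\{2\sqrt c/(1+c)\}^{d/2}$. Their total variation distance therefore satisfies

$$\mathrm{TV}(c\chi^2_d,\chi^2_d)^2\le1-\Big\{1-\Big(\frac{c-1}{c+1}\Big)^2\Big\}^{d/2}\le\frac d2(c-1)^2 .$$

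Conditioning on $\Theta$ and using (17), we obtain

$$\mathrm{TV}(L,\chi^2_d)^2\le\frac{\sum_a(w_a-1)^2}{d+2}\le\frac{4w_1q^2}{p}.$$

Inserting Theorem 3 or (18) proves the next result for $p\ge4\omega$. For $p<4\omega$ both of its bounds exceed one.

**Theorem 6** *Let $G$ be chordal, with $p$ vertices and clique number $\omega$. Then*

$$\sup_{\mathbf H(G)}\mathrm{TV}(L,\chi^2_d)\le\frac{2\,\omega^{3/2}}{\sqrt p},\qquad \sup_{\mathbf M(G)}\mathrm{TV}(L,\chi^2_d)\le\frac{2\,\omega^{\omega}}{\sqrt p}.$$

### 5.4 REMARK ON SPARSITY

Sparsity cannot replace chordality in Theorem 6, even for hidden variable models. Let $G_0$ be any non-chordal graph, with $p_0$ vertices. By Theorem 5(ii), some distribution in $\mathbf H(G_0)$ has excess mean $\tau=\mathrm EL-d>0$.

Take $N$ independent copies of it on $N$ disjoint copies of $G_0$. The matrices $\Omega$ and $\Gamma$ are block diagonal. There is one block for each copy, and one for the non-edges between copies, on which the two matrices agree. Hence

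$$L=\sum_aZ_a^2+N\tau+O_P(\sqrt N).$$

Since $\sqrt{2d}\sim Np_0$, the variable $(L-d)/\sqrt{2d}$ converges to $\mathcal N(\tau/p_0,1)$ as $N\to\infty$. The chi-square test therefore stays liberal, although the degrees of the graph are bounded.

## 6 CONCLUSION/EXTENSIONS

When only the independences of a bi-directed graph and a finite, non-singular covariance matrix are assumed, the graphs fall into three classes. On graphs equivalent to a DAG, the Gaussian test is asymptotically exact. On the other chordal graphs, the limit law can change but keeps its mean. On non-chordal graphs, no fixed critical value is valid. A hidden variable origin of the dependence restores control on every graph, at the exact price $\beta(G)$.

Two questions remain open. First, we have not determined the supremum of $w_1$ over $\mathbf M(G)$ for general chordal $G$. It lies between $\beta(G)$ and $\omega^{2\omega-2}$, and a polynomial bound would improve Theorem 6. Second, all our results concern the limit $n\to\infty$ for a fixed graph and distribution. Letting $p$ grow with $n$ would require, in addition, uniform control of the approximations in Section 3.1.
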